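# Single-Model Attribution of Convolutional Generators at the Information-Theoretic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample can be attributed to a generator, without any watermark, by exhibiting an activation that produces it. We determine when this can be done efficiently for deep convolutional ReLU generators with Gaussian weights and biases. Count the channels of the latent, half the channels of each hidden layer, and the channels of the output. We show that any layer whose count is smaller than all later counts can be recovered exactly from one sample, at a cost linear in the number of pixels. The kernel size only has to exceed an absolute constant, whatever the depth, the widths, and the distance to the threshold. Whenever the output count exceeds some earlier count, this gives an open-world test with no false positives against any source with a density. Matching converses for inversion and attribution hold for procedures of unlimited complexity.

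## 1. Introduction

The owner of a generative model may need to show that a given image came from that model. The alternatives cannot be listed in advance, and the model may have been released without a watermark. Inversion is a natural approach, since a preimage is evidence that anyone with the weights can check. However, inverting a ReLU network is NP-hard in the worst case (Lei et al., 2019).

Laszkiewicz et al. (2024) avoid this difficulty in their method FLIPAD. They invert only the last convolution, using a lasso, and pass the result to an anomaly detector. As they point out, their recovery bound needs a degree of sparsity that real activations need not have, and it does not bound the attribution error. This leaves a basic question: *for which convolutional generators can a sample be inverted, and thereby attributed, efficiently?*

Dimension counting gives a necessary condition. For fully connected networks, there are regimes where the condition holds and no efficient algorithm is known (Aubin et al., 2020). We show that for random convolutional generators the condition is also sufficient. We make three contributions:

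- We introduce **Sw**eep **I**nversion **P**lus **E**xact check (SWIPE). It recovers activations exactly at the dimension-counting threshold, through any number of expanding or contracting layers, and is stable under small noise.
- We show that one kernel size serves all depths and all distances to the threshold. Earlier threshold-saturation theorems let the coupling width grow as that distance shrinks.
- We derive the sharp threshold for open-world attribution with zero false positives.

## 2. Problem Setup

**Generator.** Fix a depth $L$, a kernel size $K$, and positive integers $\alpha_0,\dots,\alpha_L$. We call these the *architecture*. Layer $l$ has $C_l=\alpha_l n$ channels on the grid $\Omega_l=\{0,\dots,N-1+l(K-1)\}^2$. The latent $z^0$ has independent standard Gaussian entries. For $j\in\Omega_l$,
$$
u^l_j=b^l+\sum_{a\in\{0,\dots,K-1\}^2}W^l_a\,z^{l-1}_{j-a},\qquad z^l_j=(u^l_j)_+\quad(l<L),\tag{1}
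$$
and $z^l_j=0$ outside $\Omega_l$. Each layer is thus a transposed convolution with stride one and no cropping. All parameters are independent. The entries of $W^l_a$ are $\mathcal N(0,1/(K^2C_{l-1}))$, and those of $b^l$ are $\mathcal N(0,1)$.

The sample is $x=G(z^0)=u^L$. A smooth invertible output activation, such as $\tanh$, can be undone and is omitted. Probabilities are over the parameters and the latent. Constants may depend on the architecture, but never on $n$ or $N$. An *absolute* constant depends on nothing.

**Effective widths.** About half of the ReLU units are active, so we put
$$
d_0=\alpha_0,\qquad d_l=\alpha_l/2\quad(0<l<L),\qquad d_L=\alpha_L .
$$
A layer $k<L$ is a *bottleneck* if $d_k<d_l$ for all $l>k$.

**Attribution.** A test receives the parameters and an image, and accepts or rejects. We call it *sound* if, for all parameters, its acceptance set has Lebesgue measure zero. Equivalently, it has false positive rate zero against every source with a density, even a source chosen with knowledge of the parameters.

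## 3. Related Work

**Fingerprinting and attribution.** Generator-specific traces were reported by Marra et al. (2019), and attribution by inversion was proposed by Albright and McCloskey (2019). The open-world methods of Laszkiewicz et al. (2024) and Yao and Juarez (2026) learn an acceptance region from data.

**Inversion.** For fully connected Gaussian networks, Hand and Voroninski (2019) and Daskalakis et al. (2020) require expanding layers. Joshi et al. (2021) and Cocola (2022) allow contraction, but their widths exceed the latent dimension by factors that grow with the depth. Layerwise methods appear in Lei et al. (2019) and Aberdam et al. (2020). Ma et al. (2018) treat two-layer convolutional networks. Xie (2026) determines when a single ReLU layer is injective on all inputs, a stronger requirement than recovering a typical input. The counts $d_l$ appear in the analysis of fully connected priors by Aubin et al. (2020).

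**Spatial coupling.** Band structure can let message passing reach information-theoretic limits. This was shown for codes by Kudekar et al. (2011). For compressed sensing it was predicted by Krzakala et al. (2012) and proved by Donoho et al. (2013); see also Yedla et al. (2014). These proofs use designed ensembles and a growing coupling width. Caltagirone and Zdeborová (2014) study finite widths numerically and, with a little noise, find a remaining gap. Daniels et al. (2022) connect convolutional layers to spatial coupling and prove that circular convolutions have the same state evolution as fully connected layers.

We owe the idea of a traveling reconstruction wave to this literature. Our messages follow multi-layer approximate message passing (Manoel et al., 2017). The sweep is a form of windowed decoding (Iyengar et al., 2013), and our linear program extends $\ell_1$ recovery with a partly known support (Vaswani and Lu, 2010). The main new ingredient is the wave constructed in Appendix B, which works at the exact threshold with a fixed kernel and uniformly in the depth.

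## 4. Methodology

We first explain the mechanism with two examples, and then state the method and its guarantees.

### 4.1. Unequal Errors Redistribute the Measurements

**Example 4.1 (The Corner Pixel).** By (1), $x_{(0,0)}$ depends on the latent only through $z^0_{(0,0)}$. More generally, once all earlier pixels are known, pixel $j$ is a fully connected network applied to $z^0_j$. This suggests decoding pixel by pixel, but each step is still a fully connected inversion problem. We will solve it by obtaining a good starting point from *later* pixels.

**Example 4.2 (Borrowed Measurements).** Consider the final layer, and suppose row $i$ of its input is known up to mean squared error $m(i)$. One round of message passing observes that row in Gaussian noise of precision
$$
\frac{\alpha_L}{\alpha_{L-1}}\cdot\frac{Q(i)}{m(i)},\qquad Q(i)=\sum_{a=0}^{K-1}\frac{m(i)}{\sum_{a'=0}^{K-1}m(i+a-a')}.
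$$
So $Q$ multiplies the number of measurements. For $K=1$ we have $Q=1$. At a sharp edge between known and unknown rows, $Q=1+\frac12+\dots+\frac1K$. For a geometric profile, $Q=1$ *exactly, however steep the profile is*. A front can therefore gain measurements where the error is large and lose none in its tail. This is why $K$ need not grow near the threshold.

### 4.2. Introducing SWIPE

Let $k$ be a bottleneck. SWIPE processes the rows of $z^k$ in order. For each row it takes two steps:

1. It runs a bounded number of local message-passing rounds, which estimate the row to a small constant error.
2. It moves along the row and makes each pixel exact with one linear program.

It accepts $x$ if the resulting $\hat z^k$ reproduces $x$ through layers $k+1,\dots,L$, and $\hat z^k_{(0,0)}$ has fewer than $C_L$ nonzero entries. If a linear program is infeasible, it rejects. The scalar functions and coefficients in step 1 are fixed by the architecture.

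**Theorem 4.3 (Inversion).** *There is an absolute constant $K_0$ with the following property. For every architecture with $K\ge K_0$ and every bottleneck $k$, there are $c,C,n_0,\sigma_0>0$ such that:*

*(i) For all $N\ge1$ and $n\ge n_0$, SWIPE returns $z^k$ exactly with probability at least $1-N^2e^{-cn}$. It uses only $x$ and layers $k+1,\dots,L$. Its cost is $O(N^2)$ matrix–vector products, coordinatewise maps, and linear programs, each of dimension $O(n)$.*

*(ii) Suppose $x$ is observed with independent $\mathcal N(0,\sigma^2)$ noise, where $0<\sigma\le\sigma_0$. For each fixed $N$, a number of message-passing rounds independent of $n$ gives $\max_j\|\hat z^k_j-z^k_j\|_2^2/C_k\le C\sigma^2$, with probability tending to one as $n\to\infty$.*

**Theorem 4.4 (Sharp Thresholds).** *For every architecture with $K\ge K_0$, there are $c,n_0,N_0>0$ such that the following hold for $n\ge n_0$.*

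*(i) If $d_L>\min_{l<L}d_l$, then SWIPE is sound and accepts $G(z^0)$ with probability at least $1-N^2e^{-cn}$.*

*(ii) If $d_L<\min_{l<L}d_l$ and $N\ge N_0$, then every sound test accepts $G(z^0)$ with probability at most $N^2e^{-cn}$.*

*(iii) If $d_0<\min_{l\ge1}d_l$, then SWIPE recovers the latent with probability at least $1-N^2e^{-cn}$. If $d_0>\min_{l\ge1}d_l$ and $N\ge N_0$, then every estimator recovers it with probability at most $N^2e^{-cn}$.*

We note three consequences. First, taking $k=L-1$ shows that the final layer alone suffices for exact inversion as soon as $\alpha_L>\alpha_{L-1}/2$. Second, the number of channels need only be logarithmic in the image size. Third, the proof shows that SWIPE almost surely rejects any image whose corner pixel has a density given the parameters. This includes samples from the same architecture with an independent seed. It also includes samples from a copy of $G$ whose final-layer weights and bias received arbitrarily small independent Gaussian perturbations.

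*Proof overview.* Appendix A reduces message passing to five scalar rules. Weight sharing is harmless there, because each pixel uses each kernel tap only once. Appendix B shows that the hidden layers transmit almost $\min_{l>k}d_l$ measurements per pixel, in units of $n$, and constructs an error profile that the rules push forward. Appendix C makes the estimates exact and proves Theorem 4.3. Appendix D proves Theorem 4.4.

## 5. Conclusion

For the generators (1), dimension counting decides both exact inversion and sound attribution, and computational efficiency does not move either threshold. The result has several limits. The weights are random rather than trained, and all layers, including the output, have many channels. The proof uses the biases and the uncropped border. Exact recovery assumes exact arithmetic, and the cases of equality are not treated. Finally, our $K_0$ is very large. Whether $3\times3$ kernels suffice remains open.

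## Impact Statement

This work is theoretical. Its guarantees concern the model of Section 2 and should not be read as error rates for forensic decisions about trained generators or compressed images.

## A. Message Passing with Shared Weights

### A.1. Background on Tensor Programs

A *program* starts from independent standard Gaussian vectors and independent Gaussian matrices, whose dimensions are fixed integer multiples of $n$. In a fixed number of steps, it forms new vectors by coordinatewise Lipschitz maps and by multiplication with a matrix or its transpose.

**Theorem A.1 (Yang, 2020, Theorem 2.10).** *Assign a random variable $[y]$ to each vector $y$ as follows. Initial vectors receive independent standard Gaussians, and $[f(y,y',\dots)]=f([y],[y'],\dots)$. If $W\in\mathbb R^{C'\times C}$ has entry variance $\varsigma^2$ proportional to $1/n$, then*
$$
[Wy]=\gamma(W,y)+\varsigma^2C\sum_{y'}\mathbb E\Big[\frac{\partial[y]}{\partial\gamma(W^\top,y')}\Big][y'],\tag{2}
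$$
*where $y'$ ranges over the vectors previously multiplied by $W^\top$. The family $\gamma(W,\cdot)$ is centered Gaussian with covariances $\varsigma^2C\,\mathbb E[y][\tilde y]$. The same rules apply to $W^\top$, with $C'$ in place of $C$. The families of distinct symbols, including $W$ and $W^\top$, are independent of each other and of the initial variables.*

*Then coordinate averages of polynomially bounded functions of the vectors converge almost surely to the corresponding expectations.*

The cited theorem is stated for $n\times n$ matrices. The form above follows by splitting into blocks.

We run the generator first and the decoder afterwards, as one program, and we drop the brackets. By induction, each $u^l_j$ is Gaussian with variance in $[1,2]$, and $\mathbb E(z^l_j)^2\le1$.

### A.2. Scalar Estimates

**Lemma A.2.** *There is an absolute $c_0\ge1$ with the following properties. Let $u$ be a centered Gaussian of variance at least one, and let $r=u_++\zeta/\sqrt S$ with $S>0$ and $\zeta$ an independent standard Gaussian.*

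*(a) Some smooth Lipschitz $f$ satisfies*
$$\mathbb E(f(r)-u_+)^2\le\frac{1+c_0\min(1,S^{-1/4})}{2S}.$$

*(b) Suppose $u=\omega+\sqrt V\zeta'$, where $V>0$, the variables $\omega,\zeta',\zeta$ are independent centered Gaussians, $\zeta'$ is standard, and $\operatorname{Var}\omega\ge1$. Put $\kappa=1+c_0\sqrt V$. Then some smooth Lipschitz functions $f,h$ of $(\omega,r)$ satisfy*
$$
\mathbb E(f-u_+)^2\le\frac{\kappa V}{2(1+VS)},\qquad \mathbb E\,\partial_uh=\mathbb Eh^2\ge\frac{S}{2\kappa(1+VS)}.
$$
*Here $\partial_u$ is taken with $\omega$ and $\zeta$ fixed.*

*Proof.* Gaussian integration by parts gives $\mathbb E\,\partial_uh=\mathbb E[(u-\omega)h]/V$. Hence all quantities are continuous in $L^2$, and it suffices to find square-integrable functions and then enlarge $c_0$. After rescaling $h$, the second claim in (b) is a lower bound on $(\mathbb E\,\partial_uh)^2/\mathbb Eh^2$.

(a) For $S\le1$, take $f=r$. Otherwise take $f=r\,\mathbf 1\{r>\theta/\sqrt S\}$ with $\theta=S^{1/12}$. The event $u\le0$ contributes at most $\mathbb E[\zeta^2;\zeta>\theta]/S=O(S^{-5/4})$. On $u>0$, the squared error is at most
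$$\zeta^2/S+u^2\,\mathbf 1\{u\le(\theta+|\zeta|)/\sqrt S\}.$$
This contributes $1/(2S)+O(\theta^3S^{-3/2})=1/(2S)+O(S^{-5/4})$.

(b) Put $q=VS$ and $t=\omega/\sqrt V$. The density of $t$ is at most $\sqrt V$. Let $\Phi$ be the standard Gaussian distribution function.

On $\omega\ge0$, take $f=(\omega+qr)/(1+q)$. Since $|\omega-u_+|\le|\omega-u|$, the error conditional on $\omega$ is at most $V/(1+q)$. This case has probability $1/2$.

On $\omega<0$, take $f=0$ if $q\le1$, and $f=(r-|t|/\sqrt S)_+$ if $q>1$. The conditional errors are at most
$$
V\,\mathbb E(\zeta-|t|)_+^2\qquad\text{and}\qquad S^{-1}\big(\mathbb E(\zeta-|t|)_+^2+2(1+t^2)\Phi(-|t|)\big),
$$
respectively. In both cases, the bound is at most $V/(1+q)$ times a fixed integrable function of $t$. So $\omega<0$ contributes $O(\sqrt V)\,V/(1+q)$.

Finally, take $h=\Phi(t)\,(r-\mathbb E[u_+\mid\omega])$. Then $\mathbb E\,\partial_uh=\mathbb E\Phi(t)^2$ and $\mathbb Eh^2\le(V+1/S)\,\mathbb E\Phi(t)^2$. Moreover,
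$$\mathbb E\Phi(t)^2=\tfrac12-\mathbb E\,\Phi(t)\Phi(-t)\ge\max\big(\tfrac14,\ \tfrac12-O(\sqrt V)\big),$$
which proves the claim. ∎

### A.3. Five Rules

Fix a bottleneck $k$. Suppose that some initial rows of $z^k$, possibly none, are given to the decoder. Number the rows so that the first unknown row is row $0$. In layers $l\ge k$, call a site *open* if it lies in $\Omega_l$ and in a row $i\ge0$. At all other sites the decoder can compute the activation, and we set $\hat z=z$ there.

At open sites, the decoder forms four kinds of vectors, described through their limits:

- An *estimate* $\hat z$ satisfies $\mathbb E\,\hat z(z-\hat z)=0$. Its error is $m=\mathbb E(z-\hat z)^2$. Optimal rescaling turns any vector into an estimate without increasing its error.
- A *forward message* is $\omega_j=b^l+\sum_a\gamma(W^l_a,\hat z_{j-a})$. Its error is $V=\mathbb E(u-\omega)^2$.
- A *backward message* is $r=z+\text{noise}$, where the noise is a linear combination of variables $\gamma((W^{l+1}_a)^\top,\cdot)$ and has variance $1/S$. The value $S=0$ means no message. At the output, $r$ is the observation $u^L+\sigma\zeta$, with $\sigma\ge0$.
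- A *score* is $h(\omega,r)$ with $\mathbb E\,\partial_uh=\mathbb Eh^2=:g$.

A value $m_l(i)$ or $V_l(i)$ is *attainable* if a program achieves at most that error at every open site in row $i$ of layer $l$. A value $S_l(i)$ or $g_l(i)$ is attainable if a program achieves at least that value. Write $\operatorname{av}_a$ for the average over $0\le a<K$.

**Lemma A.3.** *The following rules turn attainable values into attainable values.*

- **(R1)** $V_l(i)=\operatorname{av}_a m_{l-1}(i-a)$.
- **(R2)** $\alpha_{l-1}S_{l-1}(i)=\alpha_l\operatorname{av}_a g_l(i+a)$.
- **(R3)** *For $k<l<L$, we attain $m=V/2$. If $\tilde V$ is also attainable in the same row and $\kappa\ge1+c_0\sqrt{\tilde V}$, we attain*
$$m=\frac{\kappa V}{2(1+VS)},\qquad g=\frac{S}{2\kappa(1+VS)}.$$
- **(R4)** $g_L=1/(V_L+\sigma^2)$.
- **(R5)** *In layer $k$, we attain $m=1$ and $m=\dfrac{d_k}{\alpha_k}\cdot\dfrac{1+c_0\min(1,S^{-1/4})}{S}$.*

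*Proof.* (R1) Compute $b^l+\sum_aW^l_a\hat z_{j-a}$. Only the decoder uses transposes, so it knows every vector in the correction term of (2) and can subtract that term. This gives $\omega_j$. Different taps have independent Gaussian families. Hence $V$ is the average of the errors at the $K^2$ parent sites, and
$$\mathbb E\,\omega_j(u_j-\omega_j)=K^{-2}\sum_a\mathbb E\,\hat z_{j-a}(z_{j-a}-\hat z_{j-a})=0.$$
So $u-\omega$ is independent of $\omega$. The bias gives $\operatorname{Var}\omega\ge1$. Correlations between different pixels do not enter.

(R2) All $K^2$ children $j+a$ of an open site $j$ are open. The score $h_{j+a}$ involves the family $\gamma(W^l_a,\cdot)$ only through $z_j$ and one estimate $\hat z_j$. With $\chi=\alpha_l/(K^2\alpha_{l-1})$, formula (2) gives
$$
(W^l_a)^\top h_{j+a}=\gamma\big((W^l_a)^\top,h_{j+a}\big)+\chi\,g_{j+a}\,z_j+\chi\,(\mathbb E\,\partial_\omega h_{j+a})\,\hat z_j .
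$$
The Gaussian terms are independent across $a$, with variances $\chi g_{j+a}$. Subtract the last term, sum over $a$, and divide by $S=\chi\sum_ag_{j+a}$. The result is a backward message. By Theorem A.1, its noise is independent of $z_j$, $u_j$, and $\omega_j$.

(R3) The estimate $\omega_+$ has error at most $V/2$. This follows from symmetry and the inequality $(u_+-\omega_+)^2+(u_--\omega_-)^2\le(u-\omega)^2$. For the other claims, apply Lemma A.2(b) to the better of the two forward messages. Then use that $V/(1+VS)$ and $S/(1+VS)$ are monotone in each variable. For $S=0$, use $\omega_+$ and $h=0$.

(R4) Take $h=(r-\omega)/(V+\sigma^2)$, with the actual error $V$ at the site.

(R5) The estimate $0$ has error at most $1$. For the second value, use $r$ itself if $k=0$, and Lemma A.2(a) otherwise.

By induction, all precisions are finite and all errors at open sites are positive, so these operations are well defined. ∎

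## B. A Traveling Front for a Fixed Kernel

Throughout this appendix, $F=\min_{l>k}d_l>d_k$.

### B.1. Transmission Through the Hidden Layers

A profile is *geometric with ratio* $\rho\in(0,1]$ if $U(i)=U(0)\rho^{-i}>0$. The next lemma shows that the layers above $k$ act almost like $Fn$ linear measurements per pixel, with a loss that does not depend on the depth.

**Lemma B.1.** *There are absolute constants $c_1$ and $\varepsilon_1\le1/2$ such that, for each $0<\varepsilon\le\varepsilon_1$, there are $R(\varepsilon)$ and $c(\varepsilon)>0$ with the following property. Let $U,U'$ be geometric with ratios $\rho,\rho'$. Suppose that in every row $i$ with $|i-j|\le R(\varepsilon)$:*

- *both $U(i)$ and $U'(i)$ are attainable values of $V_{k+1}(i)$;*
- *$\sigma^2\le c(\varepsilon)\min(U(i),U'(i))$;*
- *either (a) $U'(i)\le\varepsilon^4$, or (b) $\rho'\le1-\varepsilon$ and $U(i)\ge e^{c_1\log^2(1/\varepsilon)}U'(i)$.*

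*Then $\alpha_{k+1}g_{k+1}(j)=(1-\varepsilon)F/U(j)$ is attainable. The number of rule applications depends only on $\varepsilon$ and the architecture.*

*Proof.* **A scalar recursion.** Put $Z=\operatorname{av}_a\rho^a$ and $U_l=Z^{l-k-1}U$. Define $Z'$ and $U_l'$ likewise. Then
$$\operatorname{av}_aU_l(i-a)=U_{l+1}(i),\qquad \operatorname{av}_a\frac1{U_{l+1}(i+a)}=\frac1{U_l(i)}.$$
We look for attainable values of the form
$$V_l=v_lU_l,\qquad m_l=v_{l+1}U_l,\qquad S_l=s_l/U_l,\qquad \alpha_lg_l=\alpha_{l-1}s_{l-1}/U_l .$$
These are consistent with (R1) and (R2).

Fix $X\ge1$ and numbers $\kappa_l>1$. Put $v_{k+1}=1$ and $q_l=\min(v_ls_l,X)$. For $k<l<L$, consider
$$
v_{l+1}=\frac{\kappa_lv_l}{2(1+q_l)},\qquad \alpha_{l-1}s_{l-1}=\frac{d_l\,q_l}{\kappa_lv_l(1+q_l)},\qquad \alpha_{L-1}s_{L-1}=\frac F{\kappa_Lv_L}.\tag{3}
$$
The first two updates are instances of (R3) in every row where $\kappa_l$ is admissible. Since $v_l\ge(4X)^{-(l-k-1)}$ and $Z\ge1/K$, the third follows from (R4) when $\sigma^2\le(\kappa_L-1)(4XK)^{-L}U(i)$.

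Start from $s=0$, and alternate forward sweeps updating $v$ with backward sweeps updating $s$. The $v$-update is increasing in $v$ and decreasing in $s$. The $s$-update is decreasing in $v$ and increasing in $s$. Hence $v$ decreases and $s$ increases. As $v$ is bounded below and $s$ is bounded above, they converge to a fixed point.

At the fixed point, put $f_l=\alpha_{l-1}s_{l-1}v_l$. Then $f_L=F/\kappa_L$, and for $l<L$,
$$
f_l=\frac{d_l\,q_l}{\kappa_l(1+q_l)},\qquad f_{l+1}=\frac{d_l\,\kappa_lv_ls_l}{1+q_l}.
$$
Thus $f_l\le f_{l+1}/\kappa_l^2$, with equality unless $q_l=X$. Since $d_l\ge F$, downward induction gives
$$
F\ \ge\ f_l\ \ge\ F\,\frac X{1+X}\prod_{l'>k}\kappa_{l'}^{-2}.\tag{4}
$$

**A coarse bound.** The value $V_l=2^{-(l-k-1)}$ is attainable in every row, by (R5), (R1), and $m=V/2$. So $\kappa_l=1+c_02^{-(l-k-1)/2}$ is admissible everywhere. The product of these numbers is bounded by an absolute constant, and it bounds every $v_l$.

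Run (3) on $U'$ with these $\kappa_l$ and $X=1$. By (4), after finitely many sweeps we attain
$$
m_l(i)=\Gamma U_l'(i),\qquad \alpha_lg_l(i)=\frac F{\Gamma U_l'(i)}\qquad(k<l<L),\tag{5}
$$
where $\Gamma$ is absolute.

**The sharp bound.** Now run (3) on $U$ with
$$X=\varepsilon^{-2},\qquad \kappa_l=1+c_0\min\big(\varepsilon^2,2^{-(l-k-1)/2}\big).$$
These $\kappa_l$ are admissible in every row when $2^{-(l-k-1)}\le\varepsilon^4$. They are also admissible in rows of type (a), because (R1) and $m=V/2$ attain $V_l(i)=U'(i)$.

It remains to treat rows of type (b) in layers with $l-k\le1+4\log_2(1/\varepsilon)$. There, the values demanded by (3) are weaker than those already attained in (5). Indeed, at every stage of the iteration,
$$v_{l+1}\ge(4X)^{-(l-k)},\qquad \alpha_{l-1}s_{l-1}\le F(4X)^{l-k},$$
where the second bound uses (4) and monotonicity. Also $Z/Z'\ge1-\rho'\ge\varepsilon$. So it suffices that $U(i)/U'(i)\ge\Gamma(4\varepsilon^{-3})^{l-k}$, which (b) ensures for large $c_1$.

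All iterates are therefore attainable. Since $\sum_l(\kappa_l-1)=O(\varepsilon^2\log(1/\varepsilon))$, inequality (4) gives $f_{k+1}\ge(1-\varepsilon/2)F$ when $\varepsilon_1$ is small. Finitely many sweeps then reach $(1-\varepsilon)F$.

The recursion (3) does not involve $U$ or $U'$, so neither does the number of sweeps. Each rule uses only rows within distance $K$. This determines $R(\varepsilon)$. ∎

### B.2. The Profile and the Choice of $K_0$

All constants in this subsection are absolute. Put $p=1/(16(1+c_0))$. For a position $\xi\in\mathbb R$, write $t=1-\xi$ and define
$$
P(\xi)=\begin{cases}\exp(-t^{3/2}-2t),&\xi\le1,\\ \xi^{1+p},&\xi\ge1,\end{cases}
$$
$$
\Delta(\xi)=P(\xi)-P(\xi-1),\qquad Q_M(\xi)=\sum_{a=0}^{M-1}\frac{\Delta(\xi)}{P(\xi+a)}.
$$
The function $\log P$ is increasing and strictly concave.

**Lemma B.2.** *(a) There are $M_1$ and $c_2\in(0,1]$ such that $Q_{M_1}(\xi)\ge1+w(\xi)$ for all $\xi\le1$, where $w(\xi)=c_2e^{-2\sqrt t}$.*

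*(b) For $\xi\ge1$ we have $\Delta(\xi)\ge\xi^p/2$. If also $M\ge2^{1/p}\xi$, then $Q_M(\xi)\ge4(1+c_0)$.*

*(c) The function $\log\Delta$ is concave on $(-\infty,1]$, and its slope is asymptotic to $\frac32\sqrt t$ as $t\to\infty$.*

*Proof.* (a) The ratio $\varrho(\xi)=P(\xi-1)/P(\xi)$ is strictly increasing. Hence
$$Q_\infty(\xi)=(1-\varrho(\xi))\big(1+\varrho(\xi+1)+\varrho(\xi+1)\varrho(\xi+2)+\cdots\big)>1.$$
The functions $Q_M$ are continuous and increase with $M$, so compactness handles bounded $t$. As $t\to\infty$,
$$Q_2(\xi)-1=\varrho(\xi+1)-\varrho(\xi)-\varrho(\xi)\varrho(\xi+1)\sim\tfrac34t^{-1/2}e^{-2-\frac32\sqrt t}.$$

(b) For $\xi\ge2$ we have $P(\xi-1)\le(\xi-1)\xi^p$. For $1\le\xi\le2$, convexity of the exponential gives $P(\xi-1)\le e^{-2(2-\xi)}\le(\xi-1)+\frac12$. Both give $\Delta\ge\xi^p/2$. Comparison with an integral gives $\sum_{a<M}(\xi+a)^{-1-p}\ge\xi^{-p}/(2p)$. Hence $Q_M\ge1/(4p)$.

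(c) We have $\log\Delta=\log P+\log(1-e^{-\psi(t)})$ with $\psi(t)=2+(t+1)^{3/2}-t^{3/2}$. The function $\psi$ is concave, and $\log(1-e^{-\psi})$ is concave and increasing in $\psi$. The slope follows by differentiation. ∎

We now fix constants in the following order.

1. Choose $\beta\le1$ such that $c_0(4\beta P(\xi))^{1/4}\le w(\xi)/4$ for all $\xi\le1$.
2. Choose $J\ge1$ with $\beta J^p\ge2$, and an integer $M\ge\max(M_1,2^{1/p}(J+1))$. Put $\xi_1=J+1+M$.
3. Let $\lambda$ be the right derivative of $\log P$. Put $\varepsilon(\xi)=\varepsilon_0\exp(-2\sqrt{\lceil t_+\rceil})$. Choose $\varepsilon_0\le\min(\varepsilon_1,1-e^{-\lambda(\xi_1+1)})$ so small that $\varepsilon(\xi+M_1)\le w(\xi)/4$ for all $\xi\le1$.

Let $P_\xi(\cdot)=P(\xi)e^{\lambda(\xi)(\cdot-\xi)}$ be the tangent exponential at $\xi$. By concavity, $P_\xi\ge P$.

**Lemma B.3.** *There is an absolute $K_0\ge M$ such that the following holds for $K\ge K_0$. For every $\xi\le\xi_1$ there is a $\xi'$ such that $U=\beta P_\xi/K$ and $U'=\beta P_{\xi'}/K$ satisfy alternative (a) or (b) of Lemma B.1 at every real position, with $\varepsilon=\varepsilon(\xi)$.*

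*Proof.* We will take $\xi'\le\xi_1+1$, so that $\rho'\le1-\varepsilon$ by the choice of $\varepsilon_0$.

Suppose first that $t\ge T$, and take $\xi'=1-t/2$. To the left of $\xi'$, we have $U'\le\exp(-(t/2)^{3/2})$. To the right,
$$U/U'\ge P_\xi(\xi')/P(\xi')=\exp\big((2^{-3/2}-\tfrac14)t^{3/2}\big).$$
Since $\log(1/\varepsilon)=O(\sqrt t)$, these give (a) and (b), respectively, for a large absolute $T$.

For $1-T<\xi\le\xi_1$, take $\xi'=\xi_1+1$. Here both $\varepsilon(\xi)$ and $\lambda(\xi)-\lambda(\xi')$ are bounded below, and $U\ge U'$ at $\xi'$. Hence (b) holds to the right of an absolute position $\xi_2$. To its left, $U'\le P_{\xi'}(\xi_2)/K$, which gives (a) when $K$ is large. ∎

### B.3. The Front Advances

**Proposition B.4.** *Let $K\ge K_0$. There are $C,\mu_0>0$ such that, if $0<\mu_\infty\le\mu_0$ and $C\sigma^2\le\mu_\infty$, then $m_k(i)=\mu_\infty$ is attainable in any given row $i\ge0$. The number of rule applications does not depend on $N$.*

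*Proof.* **The error profile.** Fix $\varepsilon_*\le\varepsilon_1$ with
$$d_k(1+\varepsilon_*)^2\le F(1-\varepsilon_*)^2,$$
and put $R_*=R(\varepsilon_*)+K$. By Lemma B.2(c), we can choose $T_0\ge R_*$ such that, for $\xi\le-T_0$, the slope $(\log\Delta)'$ is positive and
$$
2\Delta\,e^{R_*(\log\Delta)'}\le\varepsilon_*^4,\qquad c_0(2\Delta)^{1/4}\le\varepsilon_* .\tag{6}
$$
The function $\varepsilon(\xi)$ takes finitely many values on $[-T_0,\xi_1]$. Put $T_1=T_0+K+\max R(\varepsilon(\xi))$, with the maximum over this interval. Choose $\delta>0$ with $e^{\delta R_*^2}\le1+\varepsilon_*$.

Define $\mu=\beta\Delta$ on $[-T_1,\infty)$, and let $\lambda_1$ be the slope of $\log\mu$ at $-T_1$. Extend $\log\mu$ to the left in three stages: keep the slope $\lambda_1$ for a while, reduce it to zero at rate $\delta$, and then keep $\mu$ constant. By choosing the length of the first stage, we can make the final constant any sufficiently small $\mu_\infty$. On $(-\infty,1]$ we then have $(\log\mu)''\le\delta$.

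Suppose that $m_k(i)=\mu(i-\nu)$ is attainable in all rows. This holds for $\nu=-J$, because $\mu\ge1$ on $[J,\infty)$. We show that, for a fixed $\theta<1$, the value $\theta\mu(\xi)$ is then attainable in every row with position $\xi=i-\nu\le J+1$.

**The front, $-T_0\le\xi\le J+1$.** At positions at least $-T_1+K$, rule (R1) telescopes and attains $V_{k+1}=\beta P/K$. Apply Lemmas B.1 and B.3 in each row with position $\xi\in[-T_0,\xi_1]$. The profiles $U,U'$ are bounded below on the relevant windows, so the condition on $\sigma$ holds when $\mu_0/C$ is small. We attain
$$\alpha_{k+1}g_{k+1}=\frac{(1-\varepsilon(\xi))FK}{\beta P(\xi)}.$$
For any $M'\le M$, rule (R2) now gives
$$
S_k=\frac F{\alpha_k}\cdot\frac{(1-\varepsilon(\xi+M'))\,Q_{M'}(\xi)}{\mu(\xi)}.
$$
For $1\le\xi\le J+1$, take $M'=M$. Lemma B.2(b) and (R5) give the error $\mu(\xi)/2$.

For $\xi\le1$, take $M'=M_1$. Since $F/\alpha_k>1/2$, we have $S_k\ge1/(4\beta P(\xi))$. By (R5) and the choices of $\beta$ and $\varepsilon_0$, the error is at most
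$$
\frac{1+w/4}{(1-w/4)(1+w)}\,\mu(\xi)\le\frac{1+w/4}{1+w/2}\,\mu(\xi).
$$
Here $w=w(\xi)$ is bounded below on $[-T_0,1]$.

**The tail, $\xi<-T_0$.** Put $\rho=e^{-(\log\mu)'(\xi)}$ and $Z=\operatorname{av}_a\rho^a$. By the choice of $\delta$,
$$\mu(\xi+a)\le(1+\varepsilon_*)\mu(\xi)\rho^{-a}\qquad\text{for }|a|\le R_*.$$
Hence $U(i+a)=(1+\varepsilon_*)Z\mu(\xi)\rho^{-a}$ is attainable for $V_{k+1}$ within distance $R(\varepsilon_*)$ of each of the rows $i,\dots,i+K-1$.

On these windows, (6) gives $U\le\varepsilon_*^4$. This remains true to the left of $-T_1$, where both $\mu$ and its logarithmic slope are at most their values at $-T_1$. Also $U\ge\mu_\infty e^{-\lambda_1R_*}/K$, so the condition on $\sigma$ holds with $C=Ke^{\lambda_1R_*}/c(\varepsilon_*)$.

Apply Lemma B.1 with $U'=U$, and then (R2). We attain
$$S_k=\frac{F(1-\varepsilon_*)}{\alpha_k(1+\varepsilon_*)\mu(\xi)}\ge\frac1{2\mu(\xi)}.$$
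By (R5), (6), and the choice of $\varepsilon_*$, the error is at most $(1-\varepsilon_*)\mu(\xi)$.

**Advancing.** The function $\log\mu$ is uniformly continuous on $(-\infty,J+1]$. So there is a $\nu_0\in(0,1]$ with $\theta\mu(\xi)\le\mu(\xi-\nu_0)$ on this interval. For $\xi>J+1$, the value $\mu(\xi-\nu_0)\ge1$ is attainable trivially. We may therefore replace $\nu$ by $\nu+\nu_0$.

After finitely many steps, the given row lies in the constant part of the profile. Tracing back the dependencies leaves finitely many rule applications, independently of $N$. ∎

## C. From Approximate to Exact Recovery

In this appendix $\sigma=0$, except in the proof of Theorem 4.3(ii). Call an event *likely* if it has probability at least $1-e^{-cn}$ for all large $n$, uniformly in $N$ and the site.

### C.1. The Starting Point

**Lemma C.1.** *Let $\eta>0$ and $j\in\Omega_k$. Given the rows of $z^k$ before that of $j$, a program of bounded length computes a vector $\hat z^k_j$ for which $\|\hat z^k_j-z^k_j\|_2\le\eta\sqrt n$ is likely.*

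*Proof.* Apply Proposition B.4 to row $0$. Choose each scalar function by a fixed rule from the layer and the actual variances at its site. The resulting estimate at $j$, together with the part of the generator it needs, involves only a bounded neighborhood of $j$. Up to translation, it is one of finitely many programs.

By Theorem A.1, for small $\mu_\infty$ and large $n$, the following event has probability at least $1/2$: the error is at most $\eta\sqrt n/2$, all matrices have operator norm $O(1)$, and all initial vectors have norm $O(\sqrt n)$.

Move the underlying standard Gaussian variables a Euclidean distance $\delta\sqrt n$, with $\delta\le1$, from a point of this event. Each matrix changes by at most $\delta$ in operator norm. All maps are Lipschitz, so each program vector changes by $O(\delta\sqrt n)$. By Gaussian isoperimetry, this neighborhood of the event has probability at least $1-e^{-\delta^2n/2}$. Now take $\delta$ small. ∎

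### C.2. The Linear Program

Suppose also that the sites to the left of $j$ in its row are known. Drop the index $j$, and write $W^l=W^l_{(0,0)}$. By (1),
$$u^l=\bar b^l+W^lz^{l-1}\qquad(k<l\le L),$$
where the decoder knows $\bar b^l$. Propagate $\hat z^k$ through these equations to obtain $\hat z^l$.

For $\max(k,1)\le l<L$, let $D_l$ and $\hat D_l$ be the diagonal indicator matrices of $\{u^l>0\}$ and $\{\hat z^l>\sqrt\eta\}$. Put $D_0=\hat D_0=I$ and $D_L=I$. SWIPE solves
$$
\min_{y^k,\dots,y^{L-1}}\ \|(I-\hat D_k)y^k\|_1+\sum_{k<l<L}\big\|y^l-\hat D_l(\bar b^l+W^ly^{l-1})\big\|_1
\quad\text{subject to}\quad\bar b^L+W^Ly^{L-1}=u^L.\tag{7}
$$

We use the following form of Gordon's comparison inequality (Gordon, 1988; see also Thrampoulidis et al., 2015). Let $A$ be a standard Gaussian matrix, and let $\zeta,\zeta'$ be independent standard Gaussian vectors. For a compact set $\mathcal V$ of unit vectors and a compact set $\mathcal E$,
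$$
\mathbb P\Big(\min_{v\in\mathcal V,\,e\in\mathcal E}\|Av+e\|_2<r\Big)\le2\,\mathbb P\Big(\min_{e\in\mathcal E}\|\zeta+e\|_2-\max_{v\in\mathcal V}\langle\zeta',v\rangle\le r\Big).\tag{8}
$$
The *width* of a set $B$ is $\mathbb E\sup_{v\in B}\langle\zeta,v\rangle$. A linear map multiplies it by at most its operator norm.

**Lemma C.2.** *For small enough $\eta$, it is likely that $(z^k,\dots,z^{L-1})$ is the unique solution of (7).*

*Proof.* Fix a small $\delta>0$, and write $o_\delta$ for quantities that tend to zero with $\delta$.

Given the preceding layer, the coordinates of $u^l$ are independent centered Gaussians of variance at least one. Standard concentration and Lemma C.1 show that the following are likely, once $\eta$ is small in terms of $\delta$:

- $\|W^l\|=O(1)$, $\|z^l\|_2^2\le2C_l$, and $|\operatorname{rank}D_l-d_ln|\le\delta n$;
- the matrices $\hat D_l$ and $D_l$ differ in at most $\delta n$ entries in total.

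For the second point, note that a mismatch requires $|\hat z-z|>\sqrt\eta$ or $0<u\le2\sqrt\eta$ in that coordinate.

**The shape of an error.** Suppose $y\ne z$ solves (7), and put $w=(y-z)/\max_l\|y^l-z^l\|_2$. Then $W^Lw^{L-1}=0$.

At $z$, the vectors inside the $\ell_1$ norms of (7) are supported on the mismatches. By optimality, their change in direction $w$ has at least half of its $\ell_1$ norm on the mismatches. Its $\ell_2$ norm is $O(1)$, so its $\ell_1$ norm is $O(\sqrt{\delta n})$. Replacing $\hat D_l$ by $D_l$ affects only the mismatches, and so preserves both bounds. Therefore
$$
(I-D_k)w^k\in E_k,\qquad w^l-D_lW^lw^{l-1}\in E_l\quad(k<l<L),\tag{9}
$$
where
$$E_l=\{e\in\mathbb R^{C_l}:\|e\|_2\le C,\ \|e\|_1\le C\sqrt{\delta n}\}.$$
This set has width $o_\delta\sqrt n$. To see this, use $\langle\zeta,e\rangle\le\theta\|e\|_1+\|(|\zeta|-\theta)_+\|_2\|e\|_2$ with $\theta=\delta^{-1/4}$.

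Define $H_k=\operatorname{range}D_k$ and $B_k=E_k$, and recursively
$$H_l=D_lW^lH_{l-1},\qquad B_l=E_l+D_lW^lB_{l-1}.$$
Then $w^l\in H_l+B_l$. The subspace $H_l$ has dimension at most $(d_k+\delta)n$, and the symmetric convex set $B_l$ has width $o_\delta\sqrt n$. Both depend only on the latent and the first $l$ layers.

**No layer destroys such an error.** We claim that there is a $c_3\in(0,1)$ with the following property. For every $t\in(0,1]$ and $k<l\le L$, if $\delta$ is small enough, it is likely that
$$
\|D_lW^lw+e\|_2\ge c_3t\quad\text{for all }e\in E_l\text{ and }w\in H_{l-1}+B_{l-1}\text{ with }\|w\|_2\ge t.\tag{10}
$$

Condition on the latent, the earlier layers, the other taps of layer $l$, and $u^l$. This fixes $D_l$, $H_{l-1}$, and $B_{l-1}$. Put $\varsigma^2=1/(K^2C_{l-1})$ and $z=z^{l-1}$. We have observed $W^lz+b^l$, so conditionally
$$
W^l=\vartheta z^\top+\varsigma A\Sigma^{1/2},\qquad \Sigma=I-\frac{\varsigma^2zz^\top}{1+\varsigma^2\|z\|_2^2}.
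$$
Here $\vartheta$ is a fixed vector, $A$ is standard Gaussian, and $I/4\preceq\Sigma\preceq I$.

Let $\Pi$ be the orthogonal projection onto $\operatorname{range}(D_l)\cap\vartheta^\perp$. This space has dimension at least $(d_l-\delta)n-1$. We have
$$\Pi(D_lW^lw+e)=\varsigma\|\Sigma^{1/2}w\|_2\,(\Pi Av+e'),$$
where $v$ is a unit vector in $\Sigma^{1/2}(H_{l-1}+\frac2tB_{l-1})$ and $e'\in\mathcal E:=\frac2{\varsigma t}\Pi E_l$.

Splitting a Gaussian vector along $\Sigma^{1/2}H_{l-1}$ and its complement shows that the set of such $v$ has width at most $(\sqrt{d_k}+o_\delta/t)\sqrt n$. The set $\mathcal E$ has width $o_\delta n/t$ and radius $O(\sqrt n/t)$. Moreover,
$$\|\zeta+e'\|_2\ge\|\zeta\|_2-|\langle\zeta,e'\rangle|/\|\zeta\|_2.$$
By (8) and Gaussian concentration, it is likely that
$$\min_{v,e'}\|\Pi Av+e'\|_2\ge\big(\sqrt{d_l}-\sqrt{d_k}-o_\delta/t\big)\sqrt n\ge\tfrac12\big(\sqrt F-\sqrt{d_k}\big)\sqrt n .$$
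Multiplying by $\varsigma t/2$ proves (10).

**Conclusion.** Choose $\delta$ so that (10) holds for $t=1,c_3,\dots,c_3^L$. Some $w^l$ has norm one. By (9) and (10), each later $w^{l'}$ has norm at least $c_3^{l'-l}$. A final application of (10), with $e=0$, gives $W^Lw^{L-1}\ne0$. This is a contradiction. ∎

*Proof of Theorem 4.3.* (i) For each of the $O(N^2)$ sites, consider the event of Lemma C.2 when the earlier sites are supplied correctly. By a union bound, all these events hold with probability at least $1-N^2e^{-cn}$, after adjusting $c$ and $n_0$. On their intersection, induction along the sweep shows that every site is recovered. Each site costs one program of bounded length and one linear program.

(ii) Apply Proposition B.4 with no rows given and $\mu_\infty=C\sigma^2$, in each of the finitely many rows. Theorem A.1 gives the claim with constant $2C$. ∎

## D. Proof of the Sharp Thresholds

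**Part (i).** Let $k$ be the last minimizer of $d_l$ over $l<L$. It is a bottleneck. By Theorem 4.3, SWIPE recovers $z^k$. Since $d_k<d_L$, it is likely that $z^k_{(0,0)}$ has fewer than $C_L$ nonzero entries. So SWIPE accepts with the stated probability.

For any accepted image, the corner pixel is a Lipschitz function of $\hat z^k_{(0,0)}$. That vector lies in a finite union of subspaces of dimension less than $C_L$. Hence the corner pixel lies in a fixed null subset of $\mathbb R^{C_L}$, which proves soundness.

**Part (ii).** Choose an integer $q$ with $(1+1/q)^{2L}d_L<\min_{l<L}d_l$, and let $N\ge q(K-1)$. Put
$$e_L=C_L,\qquad e_{l-1}=\lceil e_l/q^2\rceil(q+1)^2.$$
For large $n$, we have $e_l\le(d_l-\delta)n$ for all $l<L$ and some $\delta>0$.

Call an activation pattern *typical* if every site of every hidden layer $l$ has at least $e_l$ active channels. By Hoeffding's inequality, the pattern of $z^0$ is typical except with probability $N^2e^{-cn}$. For each typical pattern, we construct weights for which the associated Jacobian of $G$ is surjective.

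For $N'\ge N$, consider the map
$$(f_0,\dots,f_q)\mapsto(f_{i-1}+Y^{K-1}f_i)_{i=1}^q$$
on polynomials in $Y$ of degree less than $N'$. Its kernel has dimension $N'-q(K-1)$, so its rank is $q(N'+K-1)$. It is therefore a surjective one-dimensional convolution. Its tensor square is a surjective two-dimensional convolution from $(q+1)^2$ to $q^2$ channels. Taking direct sums and dropping outputs gives a surjective convolution $(T^l_a)_a$ from $e_{l-1}$ to $e_l$ channels.

Choose $A_l\in\mathbb R^{C_l\times e_l}$ such that any $e_l$ of its rows are linearly independent, with $A_L=I$. Set $W^l_a=A_lT^l_aA_{l-1}^\top$. At each site, let $D$ be the indicator matrix of the active channels. Then $A_l^\top DA_l$ is invertible. So the Jacobian is a composition of surjective maps.

For a fixed pattern, the minors of the Jacobian are polynomials in the weights, and there are finitely many patterns. Hence, for almost all weights, every typical pattern has a surjective Jacobian. On the region of such a pattern, $G$ agrees with a surjective affine map, so the preimage of a null set is null. Up to an event of probability zero, a sound test can therefore accept only when the pattern is not typical.

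**Part (iii).** The first claim is Theorem 4.3 with $k=0$.

For the second, suppose $d_l<d_0$ for some $l\ge1$. For small $\delta$ and large $N$, we have $(d_l+\delta)|\Omega_l|<d_0N^2$. Except with probability $N^2e^{-cn}$, layer $l$ then has fewer active units than the latent has coordinates. Here all output units count as active.

On the region of any such pattern, $G$ is affine with a nontrivial kernel. An estimator is correct at no more than one point of each fiber. By Fubini's theorem, it is correct only on a null subset of that region. ∎
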